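\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\allowdisplaybreaks

\newcommand{\CC}{\mathcal C}
\newcommand{\BC}{\mathbb C}
\newcommand{\BR}{\mathbb R}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\fp}{\mathbb F_p}
\newcommand{\fq}{\mathbb F_q}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\dc}{d_{\rm ch}}
\newcommand{\rbar}{\overline\rho_{\rm ch}}
\newcommand{\dbar}{\overline\delta}
\newcommand{\Lt}{\widetilde\Lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
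\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Covering with Character-Reed--Solomon Codes: Order-Optimal Bounds Near Full Length and a Gauss-Sum Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Character-Reed--Solomon (CRS) codes are constant-modulus codebooks for quantizing lines in $\BC^n$. Riasat and Mahdavifar bounded their average chordal covering radius over prime fields at rates $R>1/2$, with a phase error term of order at least $\sqrt{1-R}$. We prove that a CRS code with $M$ lines over any field $\fq$, with any evaluation points, comes within chordal distance $O(M^{-1/(q-1)})$ of every constant-modulus vector. Over $\fp$ and at lengths $n=p-O(p/\log p)$, this is $O(p^{-R})$ at every rate, and no code of the same size does better by more than a constant factor. For sources with uniform phases, the result determines the average covering radius of these codes up to a constant factor.

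On the algorithmic side, for dimensions $k\ge(p+1)/2$ over $\fp$, we reach phase error at most $\pi/\sqrt{3n}$ in $O(n\log n)$ operations. This value is asymptotically exact when $k=(p+1)/2$ and $n=p-o(p/\log p)$. For shorter codes over prime fields, we bound the phase error by $O(1-R)$ for every evaluation set when $R<1$. If the rate is fixed in $(0,1)$ and $p$ exceeds a suitable power of $n$, we show that almost every evaluation set gives an asymptotically optimal quantizer for uniform phases and constant amplitudes, including the leading constant.
\end{abstract}

\section{Introduction}

A Grassmannian quantizer replaces a line in $\BC^n$ by a nearby line from a finite codebook. In limited-feedback beamforming, one also wants the codebook to have a short description and entries of equal modulus. Applying an additive character to the words of a Reed--Solomon (RS) code meets both requirements. Soleymani and Mahdavifar~\cite{SM} used this construction for packing, and Gooty et al.~\cite{Gooty} applied it to precoding. Riasat and Mahdavifar~\cite{RM} extended it to the full RS message space, obtaining \emph{character-Reed--Solomon (CRS) codes}, and studied the mean distance from a random line to the code. They call this quantity the \emph{average covering radius} $\rbar$.

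\subsection{Problem Motivation}

Consider a source whose amplitudes are i.i.d.\ with mean $\mu$ and variance $\sigma^2$ and are independent of its phases. The bounds of interest have the form
\begin{equation}\label{eq:form}
\rbar(\CC)\le\sqrt{\frac{\sigma^2+\mu^2\theta^2}{\sigma^2+\mu^2}},
\end{equation}
where $\theta$ accounts for the error in the phases. For a CRS code of rate $R$ over $\fp$, \cite[Theorem~8]{RM} gives the minimum of two expressions, under a hypothesis that forces $R>1/2$. The first, which comes from~\cite{Gooty}, is \eqref{eq:form} with
\begin{equation}\label{eq:old}
\theta^2=1-\Bigl(R\sqrt{\cos(2\pi/p)}+R-1\Bigr)^2\ge4R(1-R).
\end{equation}
The second is at least $\sqrt{1-1/n}$ times the first.

At a fixed rate $R<1$, the value \eqref{eq:old} does not decay with $p$, although the code spends about $R\log_2p$ bits per coordinate. Random codebooks of this size have average covering radius about $p^{-R/2}$. Accordingly, the factor $2\sqrt{p(1-R)}$ by which \cite[Corollary~3]{RM} compares the two is bounded only when the redundancy is bounded. Our aim is to find the true order of $\theta$.

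\subsection{Related Work}

The closest later results that we know concern optimal polynomial intersection. Sun and Wootters~\cite[Theorem~1.11]{SW} prove that a long RS code of fixed rate $R>1/2$ over a prime field meets every product of sets of a fixed positive density. Taking the sets to be intervals gives $\theta=o(1)$ for these rates. They reach all fixed positive rates for random evaluation points when $\log p=n^{\Omega(1)}$~\cite[Theorem~1.13]{SW}. These theorems allow arbitrary sets and control every coordinate, but they are stated for fixed densities. We work with mean square error at the much finer scale $p^{-R}$.

Our tools come mainly from the geometry of numbers. The lattices attached to full-length RS codes over prime fields are the Craig lattices~\cite[Ch.~8]{CS}; see also~\cite{BP}. It is known that an irreducible automorphism group forces a lattice to be semistable~\cite{Bost}. Regev and Stephens-Davidowitz~\cite{RS} bounded the second moment of a semistable lattice in terms of the slicing constant, which Klartag and Lehec~\cite{KL} proved to be finite. Further covering bounds under stability assumptions appear in~\cite{LRR}. Our algorithm rests on the classical fact that a Gauss sum makes the sequence of Craig lattices periodic up to similarity~\cite{BB,Martinet}, and it uses the decoder for $A_n^*$ from~\cite{MCQ}. We claim none of these ingredients as new. To our knowledge, their consequences for CRS codes have not been drawn before.

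\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:main}, gives \eqref{eq:form} for every CRS code with $M$ lines over $\fq$, with
\begin{equation}\label{eq:new}
\theta=2\sqrt3\,\pi L\,M^{-1/(q-1)}.
\end{equation}
Here $L$ is the slicing constant, and the preprint~\cite{OAI} gives $2\sqrt3\pi L<4.01$. There is no condition on the rate, the evaluation points or the distribution of the phases. The bound is strongest when $n$ is close to $q$.

Over $\fp$ with $p-n=O(p/\log p)$, \eqref{eq:new} is $O(p^{-R})$. This range contains every length $n$ if $p$ is taken to be the least prime above $n$, as in the CRS experiments of~\cite{RM}. For uniform phases we prove a matching converse, so that in this range
\[
\rbar(\CC)=\Theta(\varphi+p^{-R}),
\]
where $\varphi$ is an amplitude error that no constant-modulus code can avoid. When $\varphi=O(p^{-R})$, this has the order of the \emph{square} of the random coding bound.

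Two further results treat short codes over $\fp$. Every evaluation set admits $\theta=O(1-R)$ when $R<1$ (Theorem~\ref{thm:mds}). For fixed $R\in(0,1)$, with $p$ at least a suitable power of $n$, almost every evaluation set attains the converse for uniform phases with its exact constant (Theorem~\ref{thm:random}).

These bounds assert that a close codeword exists. For dimensions $k\ge(p+1)/2$ over $\fp$, we also find a codeword achieving $\theta=\pi/\sqrt{3n}$ in $O(n\log n)$ operations (Theorem~\ref{thm:alg}). At length $p-1$, this covers every rate allowed in \cite[Theorem~8]{RM}. The constant is exact when $k=(p+1)/2$ and $p-n=o(p/\log p)$ (Theorem~\ref{thm:half}).

Section~\ref{sec:prelim} collects definitions and quoted results. Section~\ref{sec:phase} isolates the phase error and proves the converse. Section~\ref{sec:crs} contains the upper bounds, Section~\ref{sec:gauss} the algorithm, and Section~\ref{sec:conclusion} some open questions.

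\section{Preliminaries}\label{sec:prelim}

Let $q$ be a power of a prime $p$, and let $n\ge2$. We write $\one$ for the all-ones vector and $P$ for the orthogonal projection of $\BR^n$ onto $H:=\one^\perp$. For $x\in\BR^n$, put $\ee(x):=(e^{2\pi ix_j})_{j=1}^n$.

\subsection{Chordal Distance and CRS Code}

We identify a nonzero vector in $\BC^n$ with the line it spans. The \emph{chordal distance}
\[
\dc(y,c):=\sqrt{1-\frac{|\langle y,c\rangle|^2}{\|y\|^2\|c\|^2}}
\]
is a metric on the space $G_{1,n}(\BC)$ of lines. A \emph{code} is a finite nonempty set $\CC$ of lines. It has \emph{constant modulus} if each of its lines is spanned by some $\ee(x)$. Put $\dc(y,\CC):=\min_{c\in\CC}\dc(y,c)$. The average covering radius for a random nonzero vector $y$, called the \emph{source}, is $\rbar(\CC):=\E\,\dc(y,\CC)$.

\begin{definition}[CRS Code~\cite{RM}]
Let $1\le k\le n\le q$, let $\beta\in\fq^\times$, and let $A\subseteq\fq$ consist of $n$ \emph{evaluation points}. With $\Tr$ the trace from $\fq$ to $\fp$, set
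\[
B:=\{(\Tr(\beta f(\alpha)))_{\alpha\in A}: f\in\fq[T],\ \deg f<k\}.
\]
The CRS code of rate $R:=k/n$ consists of the lines spanned by $\ee(b/p)$ for $b\in B$.
\end{definition}

The code $B$ is $\fp$-linear and contains $\one$. Two of its words give the same line exactly when they differ by a multiple of $\one$. The number of lines is therefore $M=|B|/p\le p^{n-1}$, and $M=p^{k-1}$ if $q=p$. The natural scale for a code with $M$ lines will be
\[
\Delta:=M^{-1/(n-1)}.
\]
If $q=p$ and $\log p=o(n)$, then $\Delta=(1+o(1))p^{-R}$ uniformly in $k$.

\subsection{Lattices and the Slicing Constant}

A lattice $\Lambda$ and its dual $\Lambda^*$ are regarded inside their real span, and $\det\Lambda$ denotes the covolume. Let $\cov(\Lambda)$ be the maximum of $\dist(x,\Lambda)$ over this span. Let $\rms(\Lambda)$ be its root mean square for $x$ uniform modulo $\Lambda$.

A sublattice $\Lambda'$ is \emph{primitive} if it is the intersection of $\Lambda$ with a subspace. The quotient $\Lambda/\Lambda'$ is then the projection of $\Lambda$ orthogonally to $\Lambda'$. The product of the Voronoi cells of $\Lambda'$ and $\Lambda/\Lambda'$ is a fundamental domain for $\Lambda$, so
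\begin{equation}\label{eq:subadd}
\rms(\Lambda)^2\le\rms(\Lambda')^2+\rms(\Lambda/\Lambda')^2.
\end{equation}
The \emph{scale} of a lattice of rank $m\ge1$ is $(\det\Lambda)^{1/m}$. A lattice is \emph{semistable} if no nonzero sublattice has a smaller scale.

\begin{fact}[{\cite{Grayson}, \cite[Sec.~2]{RS}}]\label{fact:hn}
Every lattice $D$ has a unique chain $0=D_0\subset\dots\subset D_t=D$ of primitive sublattices whose quotients $D_i/D_{i-1}$ are semistable with strictly increasing scales. The dual of a semistable lattice is semistable.
\end{fact}

For a convex body $K\subset\BR^m$, let $\Sigma_K$ be the covariance matrix of the uniform distribution on $K$. The \emph{slicing constant} is
\[
L:=\sup\frac{(\det\Sigma_K)^{1/(2m)}}{\vol(K)^{1/m}},
\]
where the supremum is over all $m$ and all origin-symmetric $K$.

\begin{fact}[{\cite[Sec.~6]{RS}, \cite{Mag}}]\label{fact:rs}
A semistable lattice of rank $m$ and scale $s$ satisfies $\rms(\Lambda)\le L\sqrt m\,s$. Every lattice satisfies $\cov(\Lambda)\le\sqrt3\,\rms(\Lambda)$.
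\end{fact}

\begin{fact}[\cite{KL}]\label{fact:kl}
The constant $L$ is finite.
\end{fact}

Recent preprints give $L\le\sqrt2/e$~\cite{KM} and $L\le1/e$~\cite{OAI}. The latter follows by applying the entropy inequality of~\cite{OAI} to the uniform distribution on $K$. We use it only to quote numerical values, and our theorems need only Fact~\ref{fact:kl}.

\section{Phase Covering Radius as a Measure of Distortion}\label{sec:phase}

\subsection{Separating Amplitudes from Phases}

Write the source as $y=(a_je^{2\pi iX_j})_{j=1}^n$ with $a_j\ge0$. We say that it has \emph{uniform phases} if $X$ is uniform on $\BR^n/\BZ^n$. Its \emph{amplitude error} is
\[
\varphi:=\E\,\dc(y,\ee(X))=\E\sqrt{1-\frac{(\sum_ja_j)^2}{n\sum_ja_j^2}}.
\]

\begin{definition}[Phase Covering Radii]
For a code $\CC$ and $X$ uniform on $\BR^n/\BZ^n$, let
\begin{align*}
\delta(\CC)&:=\max_{x\in\BR^n}\dc(\ee(x),\CC),\\
\dbar(\CC)&:=\bigl(\E\,\dc(\ee(X),\CC)^2\bigr)^{1/2}.
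\end{align*}
\end{definition}

These radii control $\rbar$ as follows.

\begin{lemma}\label{lem:amp}
Let $\CC$ be a constant-modulus code.
\begin{enumerate}
\item For every source, $\varphi\le\rbar(\CC)\le\varphi+\delta(\CC)$.
\item Suppose that the amplitudes are i.i.d.\ with mean $\mu$ and variance $\sigma^2$ and are independent of the phases. Then \eqref{eq:form} holds with $\theta=\delta(\CC)$, and $\varphi\le\sigma/\mu$.
\end{enumerate}
If the phases are uniform, $\dbar(\CC)$ may replace $\delta(\CC)$ in both parts.
\end{lemma}

\begin{proof}
If all $|c_j|=1$, then $|\langle y,c\rangle|\le\sum_ja_j$, so $\dc(y,c)\ge\dc(y,\ee(X))$. This and the triangle inequality prove the first part.

For the second part, condition on $X=x$ and let $c$ be a codeword nearest to $\ee(x)$, scaled so that $|c_j|=1$. Conditionally, $\E\langle y,c\rangle=\mu\langle\ee(x),c\rangle$ and $\E\|y\|^2=n(\mu^2+\sigma^2)$. The Cauchy--Schwarz inequality gives
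\[
\E\frac{|\langle y,c\rangle|^2}{n\|y\|^2}
\ge\frac{|\E\langle y,c\rangle|^2}{n\,\E\|y\|^2}
=\frac{\mu^2(1-\dc(\ee(x),c)^2)}{\mu^2+\sigma^2}.
\]
Subtract from $1$, average over $x$, and apply Jensen's inequality to obtain \eqref{eq:form}. The same computation with $c=\ee(x)$ bounds $\varphi$. Both upper bounds on $\rbar(\CC)$ use only the mean square of $\dc(\ee(X),\CC)$, which proves the last assertion.
\end{proof}

\subsection{Lower Bound for Arbitrary Codes}

The next theorem is a sphere-covering converse, proved by the usual Chernoff method. It does not require the code to have constant modulus.

\begin{theorem}\label{thm:converse}
There is an absolute constant $c_0>0$ such that every code $\CC'\subset G_{1,n}(\BC)$ with at most $M$ lines satisfies
\[
\E\,\dc(\ee(X),\CC')\ge c_0\Delta
\]
for uniform $X$. If $n\to\infty$ and $\Delta\to0$, then $c_0$ may be replaced by $\sqrt{2\pi/e}-o(1)$.
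\end{theorem}

\begin{proof}
Let $I_0(s):=\int_0^1e^{s\cos2\pi x}\,dx$, which is increasing for $s\ge0$. We use two standard properties of this Bessel function. First, $I_0(s)=\prod_m(1+s^2/j_m^2)$, where the $j_m$ are the positive zeros of $J_0$. Hence $\log I_0(\sqrt s)$ is concave. Second, $g(s):=\sqrt{2\pi s}\,e^{-s}I_0(s)$ tends to $1$ as $s\to\infty$. Hence $g$ and $1/g$ are bounded on $[1,\infty)$.

Fix $c$ with $\|c\|^2=n$, and put $W:=\langle c,\ee(X)\rangle$. The law of $W$ is invariant under rotations, so for $\lambda>0$,
\[
\E I_0(\lambda|W|)=\E e^{\lambda\operatorname{Re}W}=\prod_jI_0(\lambda|c_j|)\le I_0(\lambda)^n.
\]
For $0<t\le1/2$, take $\lambda=t^{-2}$ and $h=\sqrt{1-t^2}$. Then $\lambda(1-h)=1/(1+h)$, and Markov's inequality yields
\begin{align*}
&\Pr[\dc(\ee(X),c)\le t]\le\frac{I_0(\lambda)^n}{I_0(\lambda nh)}\\
&\qquad=\frac{\sqrt{nh}\,g(\lambda)^ne^{n/(1+h)}}{g(\lambda nh)}
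\Bigl(\frac t{\sqrt{2\pi}}\Bigr)^{n-1}=:(\gamma t)^{n-1}.
\end{align*}
Here $\gamma=\gamma(n,t)$ is at most an absolute constant $\gamma_0\ge1$, and $\gamma\to\sqrt{e/(2\pi)}$ as $n\to\infty$ and $t\to0$. By the union bound,
\[
\E\,\dc(\ee(X),\CC')\ge t\bigl(1-(\gamma t/\Delta)^{n-1}\bigr).
\]
For the first claim, take $t=\Delta/(2\gamma_0)$. For the second, take $t=(1-\varepsilon)\sqrt{2\pi/e}\,\Delta$ with $\varepsilon>0$ fixed and arbitrarily small.
\end{proof}

\section{Covering Using CRS Codes}\label{sec:crs}

The proof of \cite[Theorem~8]{RM} matches at least $k$ rounded phases exactly and allows arbitrary errors in the others. We instead spread a small error over all coordinates, which leads to a Euclidean lattice problem.

\subsection{The Phase Lattice}

For a CRS code $\CC$ with underlying linear code $B$, define
\begin{align*}
\Lt&:=\{u\in p^{-1}\BZ^n: pu\bmod p\in B\},\\
D&:=\{v\in\BZ^n\cap H: v\bmod p\in B^\perp\}.
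\end{align*}
The codewords are the lines $\ee(u)$ with $u\in\Lt$. We call $\Lambda:=P\Lt$ the \emph{phase lattice}. It spans $H$ and lies in $(np)^{-1}\BZ^n$, so it is a lattice of rank $n-1$.

\begin{lemma}\label{lem:lattice}
We have $\Lambda=D^*$ and $\det D=M\sqrt n$. For all $x,u\in\BR^n$,
\begin{equation}\label{eq:chord}
\dc(\ee(x),\ee(u))\le\frac{2\pi}{\sqrt n}\|P(x-u)\|.
\end{equation}
Consequently,
\[
\dbar(\CC)\le\frac{2\pi}{\sqrt n}\rms(\Lambda),\qquad
\delta(\CC)\le\frac{2\sqrt3\pi}{\sqrt n}\rms(\Lambda).
\]
\end{lemma}

\begin{proof}
A vector $v\in H$ lies in $\Lambda^*$ exactly when it has integer inner product with all of $\Lt$. Since $\BZ^n\subseteq\Lt$, this means $v\in D$. The lattice $\BZ^n\cap H$ has determinant $\sqrt n$. It reduces modulo $p$ onto the sum-zero subspace of $\fp^n$, which contains $B^\perp$. Hence $D$ has index $p^{n-1}/|B^\perp|=M$ in it.

With $w=x-u$, the square of the left side of \eqref{eq:chord} is
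\[
\frac1{n^2}\sum_{j,l}\bigl(1-\cos2\pi(w_j-w_l)\bigr)
\le\frac{2\pi^2}{n^2}\sum_{j,l}(w_j-w_l)^2,
\]
and the last sum equals $2n\|Pw\|^2$. This proves \eqref{eq:chord}. Finally, $P$ induces a surjective homomorphism $\BR^n/\BZ^n\to H/\Lambda$, which preserves uniform measure. The two remaining bounds follow from \eqref{eq:chord} and Fact~\ref{fact:rs}.
\end{proof}

It thus suffices to exclude dense sublattices of $D$. We use the following form of the filtration argument in~\cite[Sec.~6]{RS}.

\begin{lemma}\label{lem:profile}
Let $D$ be a lattice of rank $d$, and let $b_1\ge\dots\ge b_d>0$. Suppose that, for each $m$, every sublattice of rank $m$ has determinant at least $(b_1\cdots b_m)^{-1}$. Then
\[
\rms(D^*)^2\le L^2\sum_{i=1}^db_i^2.
\]
\end{lemma}

\begin{proof}
Take the chain of Fact~\ref{fact:hn}. Let $\lambda_1\ge\dots\ge\lambda_d$ list the reciprocals of the scales of its quotients, each repeated according to the rank. The sublattices $D^*\cap D_j^\perp$ form a chain in $D^*$ whose quotients are the semistable lattices $(D_j/D_{j-1})^*$. By \eqref{eq:subadd} and Fact~\ref{fact:rs}, $\rms(D^*)^2\le L^2\sum_i\lambda_i^2$.

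The hypothesis gives $\sum_{i\le m}\log\lambda_i\le\sum_{i\le m}\log b_i$ whenever $m$ is the rank of some $D_j$. Between consecutive such ranks, the left side is linear in $m$ and the right side is concave. The inequality therefore holds for all $m$. Convexity of the exponential and summation by parts now give
\[
\sum_i(b_i^2-\lambda_i^2)\ge\sum_i2\lambda_i^2(\log b_i-\log\lambda_i)\ge0.\qedhere
\]
\end{proof}

\subsection{Upper Bound at Every Rate}

A general evaluation set has no symmetry. However, its lattice $D$ embeds in that of the full-length code, and lower bounds on determinants pass to sublattices. This gives our main result.

\begin{theorem}\label{thm:main}
Let $S$ be either $\fq$ or a subgroup of $\fq^\times$ of prime order, and put $N:=|S|$. Every CRS code $\CC$ with $M$ lines and evaluation set $A\subseteq S$ satisfies
\begin{align}
\dbar(\CC)&\le2\pi L\,M^{-1/(N-1)},\label{eq:main-avg}\\
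\delta(\CC)&\le2\sqrt3\pi L\,M^{-1/(N-1)}.\label{eq:main-max}
\end{align}
In particular, let $q=p$, and let the amplitudes be i.i.d.\ with mean $\mu$ and variance $\sigma^2$ and independent of the phases. Then, for all $1\le k\le n\le p$ and all evaluation sets,
\begin{equation}\label{eq:main-rho}
\rbar(\CC)\le\sqrt{\frac{\sigma^2+12\pi^2L^2\mu^2p^{-2(k-1)/(p-1)}}{\sigma^2+\mu^2}}.
\end{equation}
\end{theorem}

\begin{proof}
Use the subscript $S$ for the objects attached to the CRS code with the same $k$ and $\beta$ and with evaluation set $S$. We first show that $D_S$ is semistable.

If $S=\fq$, let $G$ be the group of maps $\alpha\mapsto a\alpha+b$ with $a\ne0$. Otherwise, let $G=S$ act by multiplication. These substitutions preserve degrees. Thus $G$ permutes the coordinates while preserving $B_S$, and so acts on $D_S$ by isometries. Let $V\subseteq H_S$ be the span of the first nonzero term of the chain of Fact~\ref{fact:hn} for $D_S$. By uniqueness of the chain, $V$ is $G$-invariant. It is also spanned by rational vectors.

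If $S=\fq$, the action is doubly transitive. The orthogonal projection onto $V$ commutes with $G$, so its diagonal entries are equal and so are its off-diagonal entries. Since it annihilates $\one$, it is a multiple of the projection onto $H_S$. Hence $V=H_S$.

If $S$ is a subgroup of prime order, a generator acts on $H_S\cap\BQ^S$ with characteristic polynomial $1+T+\dots+T^{N-1}$. This polynomial is irreducible over $\BQ$, and again $V=H_S$. In both cases the chain has one step, so $D_S$ is semistable.

The code $B$ is the restriction of $B_S$ to $A$. Therefore $M\le M_S$, and extension by zeros embeds $D$ isometrically in $D_S$. By semistability and Lemma~\ref{lem:lattice}, every sublattice of $D$ of rank $m$ has determinant at least
\[
(M_S\sqrt N)^{m/(N-1)}\ge M^{m/(N-1)}.
\]
Lemma~\ref{lem:profile} with all $b_i=M^{-1/(N-1)}$ gives $\rms(\Lambda)\le L\sqrt{n-1}\,M^{-1/(N-1)}$. Now \eqref{eq:main-avg} and \eqref{eq:main-max} follow from Lemma~\ref{lem:lattice}. Taking $S=\fp$ and applying Lemma~\ref{lem:amp} gives \eqref{eq:main-rho}.
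\end{proof}

\subsection{Optimality and Comparison with Random Coding Bound}

Since $M\le p^{n-1}$, the scale in Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:kappa}
M^{-1/(N-1)}\le\kappa\Delta,\qquad\kappa:=p^{(N-n)/(N-1)}.
\end{equation}
The factor $\kappa$ is bounded when $N-n=O(N/\log p)$. It tends to $1$ when $S=\fp$ and $p$ is the least prime above $n$, because then $p-n=O(n^{0.525})$~\cite{BHP}. It equals $1$ when $A=S$. In particular, this last case applies to every prime length $n$ and every $q\equiv1\pmod n$, however large, with $A$ the subgroup of order $n$.

\begin{corollary}\label{cor:opt}
Let $\CC$ be as in Theorem~\ref{thm:main}, and let the source have uniform phases and arbitrary amplitudes. Then
\begin{equation}\label{eq:two-sided}
\tfrac13(\varphi+c_0\Delta)\le\rbar(\CC)\le\varphi+2\pi L\kappa\Delta,
\end{equation}
and the lower bound holds for every constant-modulus code with at most $M$ lines.

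If, in addition, $n\to\infty$, $\Delta\to0$, $\kappa\to1$ and $\varphi=o(\Delta)$, then
\[
\rbar(\CC)\le\bigl(L\sqrt{2\pi e}+o(1)\bigr)\,\rbar(\CC')
\]
for every code $\CC'\subset G_{1,n}(\BC)$ with at most $M$ lines.
\end{corollary}

\begin{proof}
The upper bound in \eqref{eq:two-sided} follows from Lemma~\ref{lem:amp}, \eqref{eq:main-avg} and \eqref{eq:kappa}. For every $\CC'$, the triangle inequality gives
\[
\rbar(\CC')\ge\E\,\dc(\ee(X),\CC')-\varphi.
\]
The asymptotic part of Theorem~\ref{thm:converse} now proves the last claim, and the other part gives $\rbar(\CC')\ge c_0\Delta-\varphi$. If $\CC'$ has constant modulus, add the inequality $2\rbar(\CC')\ge2\varphi$ from Lemma~\ref{lem:amp}.
\end{proof}

With $L\le1/e$, the factor $L\sqrt{2\pi e}$ is less than $1.53$. We next compare with the benchmark of~\cite{RM}. Let $\rho_{\rm rand}$ be the expected average covering radius of $p^k$ independent uniformly random lines.

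\begin{corollary}\label{cor:rand}
Let $q=p\to\infty$ and $p-n=O(p/\log p)$. Uniformly in $k$, the evaluation set and the source,
\[
\frac{\rbar(\CC)}{\rho_{\rm rand}}=O\bigl(\varphi\,p^{R/2}+p^{-R/2}\bigr).
\]
For uniform phases, $O$ may be replaced by $\Theta$.
\end{corollary}

\begin{proof}
Put $s=1/(2n-2)$ and $m=p^k$. By \cite[Theorem~2]{RM}, for every source,
\[
\rho_{\rm rand}=\Gamma(1+s)\,\frac{\Gamma(m+1)}{\Gamma(m+1+s)}.
\]
Log-convexity of $\Gamma$ places the fraction between $(m+1)^{-s}$ and $m^{-s}$. Hence $\rho_{\rm rand}=\Theta(p^{-R/2})$. Also $\Delta=\Theta(p^{-R})$ and $\kappa=O(1)$. The upper bound follows from Lemma~\ref{lem:amp} and \eqref{eq:main-max}, and the lower bound from \eqref{eq:two-sided}.
\end{proof}

At these lengths and for uniform phases, we thus have $\rbar(\CC)=O(\rho_{\rm rand})$ if and only if $\varphi=O(p^{-R/2})$. For example, \cite{RM} evaluates its bound for $k=n-1$, $\mu=n$, $\sigma=1$ and $p$ the least prime above $n$. The value obtained there is about $2/\sqrt n$, twice the random coding bound. In the same setting, \eqref{eq:main-rho} gives $O(1/n)$.

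\subsection{Short Codes over Prime Fields}

For a general evaluation set, Theorem~\ref{thm:main} weakens as $n/q$ decreases. The following bound does not depend on this ratio. As $R\to1$, it improves the order of $\theta$ in \eqref{eq:old} quadratically.

\begin{theorem}\label{thm:mds}
Every CRS code over $\fp$ with $1\le k<n\le p$ satisfies $\delta(\CC)\le6\pi L(1-R)$.
\end{theorem}

\begin{proof}
Put $r=n-k$. The code $B^\perp$ has dimension $r$ and minimum distance $k+1$. Let $D'\subseteq D$ have rank $m$, and let $Z$ be the lattice of integer points in its span. Since $Z$ is primitive in $\BZ^n$, its reduction $\overline Z$ modulo $p$ has dimension $m$. Put $t=\dim(\overline Z\cap B^\perp)\le r$ and $s=m-t$. Then $\det D'\ge p^s\det Z$.

By the Cauchy--Binet formula, $(\det Z)^2$ is at least the number of information sets of $\overline Z$. Build such a set one coordinate at a time. When $j$ choices remain, the words vanishing on the chosen coordinates form a subcode of dimension $j$, and any coordinate in its support may be chosen next. That support has size at least $j$. If $j>s$, the subcode meets $B^\perp$ in dimension at least $j-s$. The Singleton bound then shows that its support has size at least $k+j-s$. Dividing by the $m!$ orderings, we obtain
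\begin{align}
(\det D')^2&\ge p^{2s}\,\frac{s!\,(k+1)\cdots(k+t)}{(s+t)!}\notag\\
&=\prod_{i=1}^t\frac{k+i}{i}\prod_{j=1}^s\frac{p^2}{1+t/j}\notag\\
&\ge\Bigl(\frac nr\Bigr)^t\prod_{j=1}^s\frac{p^2}{1+r/j}.\label{eq:minors}
\end{align}
Define $b_i^2=r/n$ for $i\le r$, and $b_{r+j}^2=(1+r/j)/p^2$ for all $j\ge1$. This sequence is nonincreasing because $p\ge n\ge2$. The right side of \eqref{eq:minors} is a product of $b_i^{-2}$ over $m$ distinct indices, so it is at least $(b_1\cdots b_m)^{-2}$. Moreover,
\[
\sum_{i=1}^{n-1}b_i^2\le\frac{r^2}n+\frac{(k-1)(1+r)}{p^2}\le\frac{3r^2}n.
\]
Lemmas~\ref{lem:profile} and~\ref{lem:lattice} complete the proof.
\end{proof}

Over large fields, typical evaluation sets do much better. We show this by the second moment method, using a tail bound of Bellare and Rompel~\cite{BR}. It states that if $t\ge4$ is even, and $Y$ is a sum of $t$-wise independent $[0,1]$-valued variables with $\E Y=\nu$, then for $a>0$,
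\begin{equation}\label{eq:br}
\Pr[|Y-\nu|\ge a]\le8\bigl((t\nu+t^2)/a^2\bigr)^{t/2}.
\end{equation}

\begin{theorem}\label{thm:random}
Fix $R_0\in(0,1)$ and $\omega>(5+2/R_0)/(1-R_0)$. Let $n\to\infty$ with $k/n\to R_0$ and $q=p\ge n^\omega$. Choose $A$ uniformly among the $n$-subsets of $\fp$. Then
\[
\dbar(\CC)/\Delta\longrightarrow\sqrt{2\pi/e}\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:converse} gives the lower bound for every $A$. For the upper bound, we may take $\beta=1$. Fix $\varepsilon\in(0,1)$ and put $s=e^\varepsilon\Delta/\sqrt{2\pi e}$. The hypotheses give $s\sqrt n\to0$. They also give $sp\ge n^b$ for large $n$, with a constant $b>5+2/R_0$.

Let $g$ equal the $\mathcal N(0,s^2I_n)$ density on the shell $|\|z\|^2-ns^2|\le\varepsilon ns^2$, and let it vanish elsewhere. Then $\int g=1-o(1)$ and
\[
\sup g\le(2\pi es^2)^{-n/2}e^{\varepsilon n/2}=\Delta^{-n}e^{-\varepsilon n/2}.
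\]
On $\BR^n/\BZ^n$, define $F(x):=p^{-k}\sum_{u\in\Lt}g(x-u)$. Since $|\Lt/\BZ^n|=p^k$, unfolding gives $\int F=\int g$ and
\begin{equation}\label{eq:second}
\int F^2=p^{-k}\sum_{\deg f<k}\ \sum_{z\in\BZ^n}(g*g)\bigl(f(A)/p+z\bigr),
\end{equation}
where $f(A)$ is an integer lift of the evaluation vector of $f$.

First consider constant $f$. The function $g*g$ is at most $\sup g$ and is supported in a ball of radius $3s\sqrt n<1/2$. A contributing vector has coordinates that are congruent modulo $1$ and lie in $(-1/2,1/2)$, so they are equal. The vector is thus $(j/p)\one$ for an integer $j$ with $|j|\le3sp$. Since $p^{1-k}=\Delta^{n-1}$, these terms of \eqref{eq:second} total at most
\[
7sp\cdot p^{-k}\Delta^{-n}e^{-\varepsilon n/2}=7(s/\Delta)e^{-\varepsilon n/2}=o(1).
\]

Next consider nonconstant $f$. Let $\psi$ be the $\mathcal N(0,2s^2)$ density, and put $G(a):=\sum_{z\in\BZ}\psi(a/p+z)$ for $a\in\fp$. The inner sum in \eqref{eq:second} is at most $\prod_{\alpha\in A}G(f(\alpha))$. Comparing sums with integrals shows that $G\le1/s$ and that the mean of $G$ is $\overline G=1+O(1/(sp))$. In particular, $\overline G^{\,n}\to1$.

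Independent uniform evaluation points are distinct with probability $1-O(n^2/p)$. Therefore, uniformly in $f$,
\begin{gather*}
\E_A\prod_{\alpha\in A}G(f(\alpha))\le(1+o(1))Y_f^n,\\
\text{where}\quad Y_f:=\frac1p\sum_{\alpha\in\fp}G(f(\alpha)).
\end{gather*}
A nonconstant $f$ takes each value fewer than $n$ times, so $Y_f\le n\overline G$. For $f$ uniform among all polynomials of degree less than $k$, the values $f(\alpha)$ are uniform and $k$-wise independent. Apply \eqref{eq:br} to $spY_f$, with $\nu=sp\overline G$, $t=2\lfloor k/2\rfloor$ and $a=\nu/n^2$. This gives
\begin{multline*}
p^{-k}\sum_{f\text{ nonconstant}}Y_f^n\\
\le\overline G^{\,n}\Bigl[(1+n^{-2})^n+8n^n(2n^5/\nu)^{t/2}\Bigr]=1+o(1),
\end{multline*}
where the last step uses $(b-5)R_0/2>1$.

We have shown that $\E_A\int F^2\le1+o(1)$. For every $A$ we also have $\int F^2\ge(\int g)^2=1-o(1)$. By Markov's inequality, $\int F^2=1+o(1)$ with probability $1-o(1)$.

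Fix such an $A$. Let $U\subseteq\BR^n/\BZ^n$ be the set of points within distance $\ell:=s\sqrt{(1+\varepsilon)n}$ of $\Lt$. It contains the support of $F$, so its measure is at least $(\int F)^2/\int F^2=1-o(1)$. Once this exceeds $1/2$, the sets $U$ and $x-U$ meet for every $x$. Every point is then within $2\ell$ of $\Lt$, and the mean square distance to $\Lt$ is at most $(1+o(1))\ell^2$. By \eqref{eq:chord},
\[
\dbar(\CC)\le(1+o(1))\,e^\varepsilon\sqrt{1+\varepsilon}\,\sqrt{2\pi/e}\,\Delta.
\]
Since $\varepsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Covering Using Gauss Sums}\label{sec:gauss}

\subsection{Algorithm}

In this section $q=p$ is odd, real vectors are indexed by $\fp$, and $P$ acts on $\BR^p$. Let $\eta$ be the Legendre symbol, with $\eta(0)=0$, and define the $p\times p$ matrix $Q_{\alpha,a}:=\eta(\alpha-a)$. We use the classical identities $\sum_a\eta(a)=0$ and $\sum_a\eta(a)\eta(a+b)=-1$ for $b\ne0$. They give
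\begin{equation}\label{eq:Q}
PQ=QP=Q,\qquad QQ^{\top}=Q^{\top}Q=pP.
\end{equation}
Thus $Q/\sqrt p$ is an isometry of $\one^\perp$. On the other hand, Euler's criterion shows that each column of $Q$ reduces modulo $p$ to the values of a polynomial of degree $(p-1)/2$. Algorithm~\ref{alg:gauss} combines these two properties.

\begin{algorithm}[htbp]
\caption{Gauss-cover$(\CC,y)$}\label{alg:gauss}
\begin{algorithmic}[1]
\Require CRS code $\CC$ over $\fp$ with evaluation set $A$ and $k\ge(p+1)/2$; nonzero $y=(a_\alpha e^{2\pi ix_\alpha})_{\alpha\in A}$
\Ensure $c\in\CC$ with $\dc(\ee(x|_A),c)\le\pi/\sqrt{3n}$
\State $x_\alpha\gets0$ for $\alpha\notin A$
\State $\xi\gets Q^{\top}x$
\State Among $z(t):=\lfloor\xi+(t+\frac12)\one\rfloor$, $0\le t<1$, choose $z$ minimizing $\|P(\xi-z)\|$\label{step:round}
\State \Return $\ee(Qz/p)|_A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
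Let $p$ be an odd prime and $(p+1)/2\le k\le n\le p$. For every evaluation set and every input, Algorithm~\ref{alg:gauss} returns a codeword $c$ with $\dc(\ee(x|_A),c)\le\pi/\sqrt{3n}$. For a source as in part~2 of Lemma~\ref{lem:amp}, the mean error $\E\,\dc(y,c)$ is at most the right side of \eqref{eq:form} with $\theta=\pi/\sqrt{3n}$.
\end{theorem}

\begin{proof}
By Euler's criterion, the output is the encoding of
\[
f(T)=\beta^{-1}\sum_{a\in\fp}z_a(T-a)^{(p-1)/2},
\]
whose degree is less than $k$. For $t$ uniform in $[0,1)$, each coordinate of $\xi+t\one-z(t)$ is uniform in $[-1/2,1/2)$. The mean squared norm of this vector is therefore $p/12$, so the chosen $z$ satisfies $\|P(\xi-z)\|^2\le p/12$. By \eqref{eq:Q},
\[
\|Px-Qz/p\|^2=\frac{\|Q(\xi-z)\|^2}{p^2}=\frac{\|P(\xi-z)\|^2}{p}\le\frac1{12}.
\]
The vectors $\ee(Px)|_A$ and $\ee(x|_A)$ span the same line, and restriction to $A$ does not increase norms. Hence \eqref{eq:chord} bounds the distance by $2\pi/\sqrt{12n}=\pi/\sqrt{3n}$. The output depends only on the phases, so the proof of Lemma~\ref{lem:amp} applies to it and gives the last claim.
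\end{proof}

For $k<n$ and $n\ge6$, we have $\pi^2/(3n)<4(n-1)/n^2\le4R(1-R)$. Thus, already at $k=(p+1)/2$, the algorithm guarantees a smaller $\theta$ than \eqref{eq:old} does at $k=n-1$.

\subsection{Complexity Analysis}

We count real arithmetic operations, including rounding and conversion between phases and complex numbers. The matrix $Q$ is circulant, so both matrix products take $O(p\log p)$ operations by the fast Fourier transform.

Step~\ref{step:round} is the decoding procedure of~\cite{MCQ}. As $t$ increases, each coordinate of $z(t)$ increases at most once, and a single sort finds the order of these changes. Each change updates $\sum_a(\xi_a-z_a)$ and $\sum_a(\xi_a-z_a)^2$, and hence $\|P(\xi-z)\|^2$, in constant time. Since $p<2n$, the total cost is $O(n\log n)$.

\subsection{Exact Constant at Rate One Half}

At the smallest dimension it allows, and near full length, Algorithm~\ref{alg:gauss} is asymptotically as good as exhaustive search on uniform phases.

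\begin{theorem}\label{thm:half}
Let $q=p\to\infty$, $k=(p+1)/2$ and $p-n=o(p/\log p)$. For every evaluation set and uniform $X$, each of $\delta(\CC)$, $\dbar(\CC)$ and $\E\,\dc(\ee(X),\CC)$ equals $(1+o(1))\pi/\sqrt{3p}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:alg}, it suffices to bound the mean distance from below. Let $\Lt$ and $\Lambda$ be the lattices of the full-length code, and extend $X$ to a uniform point of $\BR^p/\BZ^p$.

By Euler's criterion and \eqref{eq:Q}, we have $Q\BZ^p/p\subseteq\Lambda$, and $Q\BZ^p/p$ is isometric to $P\BZ^p/\sqrt p$. Since $\det P\BZ^p=p^{-1/2}$, its determinant is $p^{-p/2}$. This equals $\det\Lambda$ by Lemma~\ref{lem:lattice}, so $\Lambda=Q\BZ^p/p$. Consequently, $\dist(PX,\Lambda)^2$ has the same distribution as
\[
\frac1p\dist(PX,P\BZ^p)^2=\min_{0\le t\le1}\frac1p\sum_\alpha\dist(X_\alpha+t,\BZ)^2.
\]
For fixed $t$, the summands are independent, lie in $[0,1/4]$, and have mean $1/12$. Their average is $1$-Lipschitz in $t$. Fix $\varepsilon\in(0,1/4)$. Hoeffding's inequality and a union bound over $t\in\{0,1/p,\dots,1\}$ give, for large $p$,
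\begin{equation}\label{eq:ld}
\Pr\bigl[\dist(PX,\Lambda)^2\le(1-\varepsilon)/12\bigr]\le e^{-c_\varepsilon p}
\end{equation}
with $c_\varepsilon>0$.

Now suppose that $x\in\BR^p$ satisfies
\begin{equation}\label{eq:event}
d^2:=\dc(\ee(x|_A),\CC)^2\le(1-4\varepsilon)\frac{\pi^2}{3p}.
\end{equation}
Lift a nearest codeword to $u\in\Lt$. Choose $\tau\in\BR$ so that $w:=x-u-\tau\one$ satisfies $\sum_{\alpha\in A}e^{2\pi iw_\alpha}=n\sqrt{1-d^2}$. After changing $u$ by an integer vector, we may assume that $w\in[-1/2,1/2]^p$. For large $p$,
\[
\sum_{\alpha\in A}(1-\cos2\pi w_\alpha)=n\bigl(1-\sqrt{1-d^2}\bigr)\le(1-3\varepsilon)\frac{\pi^2}6.
\]
Choose $h=h(\varepsilon)\in(0,1/2)$ such that $1-\cos2\pi t\ge(1-\varepsilon)2\pi^2t^2$ for $|t|\le h$. Only $O_\varepsilon(1)$ coordinates in $A$ can have $|w_\alpha|>h$. Let $E$ consist of these coordinates together with $\fp\setminus A$. Then $|E|\le m$ for an integer $m=p-n+O_\varepsilon(1)$ that does not depend on $x$, and
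\[
\sum_{\alpha\notin E}w_\alpha^2\le\frac{1-3\varepsilon}{12(1-\varepsilon)}\le\frac{1-2\varepsilon}{12}.
\]

Let $v$ vanish outside $E$. For $\alpha\in E$, let $v_\alpha$ be a point of $p^{-1}\BZ\cap[-1/2,1/2]$ nearest to $w_\alpha$. For large $p$,
\begin{align*}
\dist(P(x-v),\Lambda)^2&\le\|w-v\|^2\\
&\le\frac{1-2\varepsilon}{12}+\frac1{4p}\le\frac{1-\varepsilon}{12}.
\end{align*}
There are at most $p^{2m}=e^{o(p)}$ possible vectors $v$. For each fixed $v$, the point $X-v$ is uniform, so \eqref{eq:ld} applies to it. By the union bound, $X$ satisfies \eqref{eq:event} with probability $o(1)$. The mean distance is therefore at least $(1-o(1))\sqrt{1-4\varepsilon}\,\pi/\sqrt{3p}$, and $\varepsilon$ was arbitrary.
\end{proof}

In Theorem~\ref{thm:half} we have $\Delta\sim p^{-1/2}$. The constant $2\pi L$ in \eqref{eq:main-avg}, which is below $2.32$ by~\cite{OAI}, therefore cannot be replaced by anything smaller than $\pi/\sqrt3\approx1.81$. In particular, these codes do not attain the constant $\sqrt{2\pi/e}\approx1.52$ that the codes of Theorem~\ref{thm:random} achieve.

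\section{Conclusion and Future Directions}\label{sec:conclusion}

CRS codes over $\fp$ of length $p-O(p/\log p)$ have phase covering radius $\Theta(p^{-R})$ at every rate. For uniform phases, they are within a constant factor of the best constant-modulus codebook of their size, whatever the amplitudes. When they fall behind random codebooks by more than a constant factor, the cause is the amplitude error $\varphi$.

Three questions remain open. First, our algorithm needs $k\ge(p+1)/2$, and its guarantee stays of order $n^{-1/2}$ as $k$ grows. We do not know how to reach $O(p^{-R})$ in polynomial time at a fixed rate in $(0,1)$ other than $1/2$. Second, we have not determined the order of $\delta(\CC)$ for an arbitrary evaluation set when $n/p$ is bounded away from $1$. Third, Theorems~\ref{thm:random} and~\ref{thm:half} exhibit two different leading constants, and it would be interesting to know which constant full-length codes have at the other rates.

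\end{document}
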